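\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newtheorem{definition}{\bf Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Observability Suffices: Learning Unknown Dynamics from Partial Measurements under Process Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the partial measurements of a sensor network determine the unknown nonlinearity of a Lur'e system. Existing guarantees for Gaussian process learning require sensors from which training pairs can be reconstructed. We show that Gaussian process noise, however small, removes this requirement. For a stable linear part and almost every noise covariance, joint observability is necessary and sufficient. Two scalar measurements then identify every nonlinearity in a squared exponential or Mat\'ern reproducing kernel Hilbert space, even if it enters all $n$ state equations. One measurement suffices for summable kernel expansions. For a nonzero nonlinearity, the law of $5n+2$ consecutive outputs also determines the linear part and both noise laws, up to a linear change of coordinates. When these are known, one passively observed trajectory of length $k$ gives a polynomial learning rate for squared exponential expansions, and the minimax rate for compactly supported $C^s$ nonlinearities is $(\ln k)^{-s+o(1)}$.
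\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{aussian} process (GP) regression learns unknown dynamics from pairs of states and function values. A sensor network usually measures neither. Yang \emph{et al.}~\cite{coin} studied this difficulty for the system $x(k+1)=Ax(k)+Bf(x(k))$ with linear sensors $C_i$. They pointed out that observability of $(A,C_i)$ does not by itself provide training pairs, and gave a sufficient condition for the stronger property that they call collectability. They left open which sensor configurations are admissible, whether sensors that fail individually can succeed together, and what can be done when $(A,B)$ is unknown.

Behind these questions lies a more basic one: when do the measurements determine $f$ at all? In a deterministic system, different nonlinearities can produce identical measurements even though $(A,C_i)$ is observable (Section~\ref{sec_ex}). We show that this obstruction disappears when the state equation contains Gaussian noise. No training pair can then be reconstructed exactly, but the distribution of the measurements determines the entire model.

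The proof reweights the observed trajectories by the exponential of a linear function of the outputs. Under Gaussian noise, this has the effect of a control input on the hidden state. We choose the input to carry the state far away, where the nonlinearity is negligible, and to bring it back to a prescribed position. Passive data thus contain the outcomes of experiments with chosen initial states.

\subsection{Related Work}
Joint estimation of states and dynamics has been treated with high-gain observers in canonical coordinates~\cite{bin,buisson}, and in networks through collectability~\cite{coin}. Both routes first recover the argument and the value of $f$. Delay embedding~\cite{takens} needs no such step, but it concerns generic deterministic systems and recovers them only up to a nonlinear change of coordinates.

With process noise, the model is a kernel or GP state-space model~\cite{ghahramani,frigola}. A linear measurement map is commonly imposed there to reduce non-identifiability~\cite{eleftheriadis}, without a theorem on what ambiguity remains. For linear systems, this question is answered by stochastic realization theory~\cite{lindquist}. Nonparametric identifiability is known for finitely many hidden states~\cite{gcr}, for noisy measurements of the full state~\cite{gll}, for injective measurement maps~\cite{halva,hizli}, and under injectivity assumptions on conditional expectation operators~\cite{hu}. We know of no earlier result covering every member of a nonparametric class of dynamics with a given linear sensor of lower dimension than the state.

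Several ideas used below have precedents. Using extreme observations to suppress an unknown term is known as identification at infinity~\cite{chamberlain}, and large exponential probes are familiar from inverse problems~\cite{sylvester}. We separate the sensor noise by a functional equation in the manner of~\cite{kotlarski}. The estimator minimizes a kernel discrepancy as in~\cite{briol}. Logarithmic rates are typical of Gaussian errors in variables~\cite{fan}, and the use of compact support to improve them follows~\cite{meister}.

\subsection{Contribution and Structure}
The paper makes three contributions.
\begin{itemize}
\item Identifiability: Under two rank conditions on the linear part, a finite output window determines the state dimension, the system matrices, the nonlinearity and both noise laws (Theorem~\ref{thm_id}).
\item Admissible sensor configurations: For almost every noise covariance, all nonlinearities in the class are identifiable if and only if the network is jointly observable (Corollary~\ref{cor_obs}).
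\item Learning performance: The problem reduces, with H\"older stability, to a linear deconvolution (Theorem~\ref{thm_stab}). This gives a polynomial rate for squared exponential expansions and the exact minimax exponent for finite smoothness (Theorem~\ref{thm_rate}).
\end{itemize}
Section~\ref{sec_pre} states the problem, and Section~\ref{sec_main} proves the results. Section~\ref{sec_ex} gives examples that show the role of the assumptions. Section~\ref{sec_con} discusses the limitations.

\section{Preliminaries and Problem Formulation}\label{sec_pre}

\subsection{Notation and Graph Theory}
The Euclidean norm is $|\cdot|$, and intervals of time indices consist of integers. The letters $c,K$ denote positive constants that may change from line to line. The sensors $i=1,\dots,N$ are the nodes of a connected undirected graph, so every measurement can be forwarded to every node in fewer than $N$ steps.

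\subsection{Problem Formulation}
Consider the system
\begin{equation}\label{eq_sys}
x(k+1)=Ax(k)+g(x(k))+w(k),\qquad y(k)=Cx(k)+v(k),
\end{equation}
with $x(k)\in\R^n$ and $g=Bf$. The vector $y(k)\in\R^p$ stacks the measurements $y_i=C_ix+v_i$, with linearly dependent rows discarded. The matrix $B$ has full column rank and may be the identity. We write $F(x)=Ax+g(x)$.

\begin{assumption}\label{as_noise}
The matrix $A$ is Schur and $\operatorname{rank}C=p$. All noise variables are independent. Each $w(k)$ has law $\mathcal N(0,Q)$ with $Q\succ0$, and each $v(k)$ has the same law $\nu$ of bounded support.
\end{assumption}

\begin{assumption}\label{as_g}
The function $g$ is continuous, and the numbers $h_j=\sup_{x\in j+[0,1]^n}|g(x)|$ satisfy $\sum_{j\in\mathbb Z^n}h_j^p<\infty$.
\end{assumption}

In particular, $g$ is bounded and vanishes at infinity. A norm in which $A$ is a contraction gives a drift condition, and the Gaussian noise gives a minorization on bounded sets. By Harris' theorem~\cite{hairer}, there is a unique stationary law $\pi$, and
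\begin{equation}\label{eq_mix}
\|\operatorname{Law}(x(k)\mid x(0)=x)-\pi\|_{\rm TV}\le K(1+|x|)e^{-ck},
\end{equation}
with constants depending only on $A$, $Q$ and a bound on $|g|$. Unless an initial state is specified, the system is stationary. The state then differs by a bounded amount from the stationary Gaussian solution for $g=0$, whose covariance solves $\Sigma=A\Sigma A^\top+Q$. Hence $\int e^{c|x|^2}d\pi<\infty$. Moreover, $\pi$ has a positive density.

\begin{assumption}\label{as_min}
The pair $(A,C)$ is observable, and $(A,G)$ is controllable, where $G=\Sigma C^\top$.
\end{assumption}

This is the usual minimality condition of linear stochastic realization theory~\cite{lindquist}. It does not involve $g$, and its second half almost always follows from the first.

\begin{lemma}\label{lem_gen}
If $A$ is Schur and $(A,C)$ is observable, then Assumption~\ref{as_min} holds for all $Q\succ0$ outside a proper algebraic set.
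\end{lemma}
\begin{IEEEproof}
There is a real symmetric invertible $S$ with $AS=SA^\top$~\cite{taussky}. The controllability matrix of $(A,SC^\top)$ equals $S[C^\top,A^\top C^\top,\dots]$ and has rank $n$. So some $n\times n$ minor of the controllability matrix of $(A,\Sigma C^\top)$ is a nonzero polynomial in $\Sigma$. Finally, $Q\mapsto\Sigma$ is a linear bijection of the symmetric matrices.
\end{IEEEproof}

\begin{definition}
Two models $(A,C,Q,g,\nu)$ and $(A',C',Q',g',\nu')$ are equivalent if there is an invertible matrix $M$ such that
\[
A'=MAM^{-1},\quad C'=CM^{-1},\quad Q'=MQM^\top,\quad g'(Mx)=Mg(x),\quad \nu'=\nu .
\]
\end{definition}

Equivalent models have the same output law. Our aim is to prove the converse and to learn $f$ from one output trajectory.

\subsection{Gaussian Process Function Classes}
Deterministic GP error bounds, including those in~\cite{coin}, place $f$ in the reproducing kernel Hilbert space (RKHS) $\mathcal H_\kappa$ of a kernel $\kappa$. Assumption~\ref{as_g} covers the usual choices.

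\begin{lemma}\label{lem_rkhs}
Let $\kappa$ be a squared exponential or Mat\'ern kernel on $\R^n$. If $p\ge2$, then Assumption~\ref{as_g} holds whenever the components of $f$ lie in $\mathcal H_\kappa$. For every $p\ge1$, it holds if $f=\int\kappa(\cdot,\xi)\,\mathfrak m(d\xi)$ for a vector measure $\mathfrak m$ of finite total variation.
\end{lemma}
\begin{IEEEproof}
The space $\mathcal H_\kappa$ embeds in a Sobolev space $H^s(\R^n)$ with $s>n/2$. Thus $g=\mathcal J*u$ with $u\in L^2$, where the Bessel kernel $\mathcal J$ is square integrable and decays exponentially. By the Cauchy--Schwarz inequality,
\[
h_j\le\sum_{l\in\mathbb Z^n}\|\mathcal J\|_{L^2(j-l+[-1,1]^n)}\,\|u\|_{L^2(l+[0,1]^n)} .
\]
The right side is the convolution of an $\ell^1$ and an $\ell^2$ sequence, so $h\in\ell^2\subset\ell^p$. In the second case, the exponential decay of $\kappa$ gives $h\in\ell^1$.
\end{IEEEproof}

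\section{Learning with Partial Measurements}\label{sec_main}
We construct the output weights in Section~\ref{ss_probe}, prove identifiability in Section~\ref{ss_id}, and derive learning rates in Section~\ref{ss_perf}.

\subsection{Probing Strategy}\label{ss_probe}
Assumptions~\ref{as_noise}--\ref{as_min} hold throughout this subsection. Put
\[
\tau=4n,\qquad T=5n+1,\qquad P=A^{\tau-1},\qquad W_l=\sum_{j=0}^{l-1}A^jQ(A^\top)^j .
\]
A \emph{probe} is a sequence $\theta=(\theta_0,\dots,\theta_T)$ in $\R^p$, and $\langle\theta,y\rangle=\sum_k\theta_k^\top y(k)$. Define the following linear functions of $\theta$:
\[
q_k=\sum_{j\ge k}(A^\top)^{j-k}C^\top\theta_j,\qquad
r_k=\sum_{j\le k}A^{k-j}G\theta_j,\qquad
z_0=0,\quad z_{k+1}=Az_k+Qq_{k+1}.
\]
Induction on $k$, using $\Sigma=A\Sigma A^\top+Q$, gives
\begin{equation}\label{eq_z}
z_k=r_k+\Sigma A^\top q_{k+1}-A^k\Sigma q_0 .
\end{equation}
Summation by parts gives
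\[
\sum_{k=0}^T\theta_k^\top Cx(k)=q_0^\top x(0)+\sum_{k=0}^{T-1}q_{k+1}^\top\big(g(x(k))+w(k)\big).
\]
Weighting by $e^{\langle\theta,y\rangle}$ therefore shifts the mean of $w(k)$ to $Qq_{k+1}$. Completing the square, we obtain for every bounded measurable function $\Phi$ of the state and sensor noise sequences
\begin{equation}\label{eq_tilt}
\E\big[e^{\langle\theta,y\rangle}\Phi(x,v)\big]
=e^{V(\theta)/2}m(\theta)\,\E\Big[\exp\Big(q_0^\top e_0+\sum_{k=0}^{T-1}q_{k+1}^\top g(z_k+e_k)\Big)\Phi(z+e,\tilde v)\Big].
\end{equation}
Here $V(\theta)=\sum_{k\ge1}q_k^\top Qq_k$ and $m(\theta)=\prod_k\int e^{\theta_k^\top v}\nu(dv)$. The deviations obey
\[
e_0=x(0),\qquad e_{k+1}=Ae_k+g(z_k+e_k)+w_k,
\]
with $w_k\sim\mathcal N(0,Q)$, and $\tilde v_k$ has law proportional to $e^{\theta_k^\top v}\nu(dv)$. The variables $e_0,w_k,\tilde v_k$ are independent. Formula \eqref{eq_tilt} holds for stationary and for deterministic $x(0)$. Since $g$ is bounded, uniformly in $\theta$,
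\begin{equation}\label{eq_e}
|e_k|\le K(1+\Xi),\qquad\text{where }\Xi=|e_0|+\sum_{k<T}|w_k|\text{ and }\E e^{c\Xi^2}<\infty .
\end{equation}

So the weighted state follows the path $z_k$. We need paths that leave the origin and return to it.

\begin{definition}
A probe is a \emph{passage} if $q_0=0$ and $z_\tau=0$. A passage supported on $[0,\tau]$ is a \emph{loop}.
\end{definition}

By \eqref{eq_z}, the loops are the probes supported on $[0,\tau]$ with $q_0=r_\tau=0$. The space of loops thus depends only on $(A,C,G)$.

\begin{lemma}\label{lem_steer}
\begin{enumerate}
\item[(a)] On probes supported on an interval $[k_1,k_2]$ of at least $2n$ times, $(q_{k_1},r_{k_2})$ takes every value in $\R^{2n}$.
\item[(b)] For $1\le k<\tau$, the map $z_k$ has rank at least $p$ on the loops.
\item[(c)] On the passages, $q_{\tau+1}$ takes every value, and $Cz_k\not\equiv0$ for $\tau<k\le T$.
\item[(d)] On probes supported on $[1,\tau]$, $(q_1,z_\tau)$ takes every value. On probes supported on $[1,T]$, so does $(q_1,z_\tau,q_{\tau+1})$.
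\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Let $(a,b)$ be orthogonal to the range. Then
\[
s_j:=CA^{j-k_1}a=-G^\top(A^\top)^{k_2-j}b,\qquad j\in[k_1,k_2].
\]
Let $\chi$ be the characteristic polynomial of $A$ and $\chi^*(t)=t^n\chi(1/t)$. By the Cayley--Hamilton theorem, $(s_j)$ satisfies the linear recurrences of both polynomials. These are coprime because $A$ is Schur. Hence every monomial of degree below $2n$ equals $u_1\chi+u_2\chi^*$ with $\deg u_1,\deg u_2<n$, and any $2n$ consecutive terms $s_j$ vanish. Assumption~\ref{as_min} gives $a=b=0$.

(b) Let $k\le2n$. The solutions $(\theta_{k-1},q)$ of $C^\top\theta_{k-1}+A^\top q=0$ form a space of dimension at least $p$, on which $q$ determines $\theta_{k-1}$. Given a solution, set all earlier entries to zero and use (a) on $[k,\tau]$ to obtain $q_k=q$ and $r_\tau=0$. The result is a loop with $z_k=Qq$.

Let $k>2n$. The solutions $(z,\theta_{k+1})$ of $Az+QC^\top\theta_{k+1}=0$ form a space of dimension at least $p$, on which $z$ determines $\theta_{k+1}$. Set all later entries to zero and use (a) on $[0,k]$, together with \eqref{eq_z}, to obtain $q_0=0$ and $z_k=z$. Then $z_j=0$ for $j>k$, so the result is a loop.

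(c) By (a) and \eqref{eq_z}, any choice of $\theta_{\tau+1},\dots,\theta_T$ extends to a passage. Observability makes $q_{\tau+1}$ arbitrary. If $\theta_k$ is the only nonzero entry after $\tau$, then $Cz_k=CW_{k-\tau}C^\top\theta_k\ne0$.

(d) Choose the entries after $\tau$ first, then use (a) on $[1,\tau]$ and \eqref{eq_z} with $q_0=A^\top q_1$.
\end{IEEEproof}

The next lemma describes large probes. Define the continuous functions $H_g(q)=\sup_xq^\top g(x)\ge0$ and $H_\nu(u)=\max_{v\in\operatorname{supp}\nu}u^\top v$.

\begin{lemma}\label{lem_asym}
As $\lambda\to\infty$,
\[
\ln\E e^{\lambda\langle\theta,y\rangle}=\tfrac12\lambda^2V(\theta)+\lambda\Big(\sum_kH_\nu(\theta_k)+b(\theta)\Big)+o(\lambda)
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] The system is stationary, $q_0=0$, and $b(\theta)=\sum_{0\le k<T:\,z_k=0}H_g(q_{k+1})$.
\item[(b)] The initial state is $x$, the probe is supported on $[1,n+1]$ with $z_1,\dots,z_n\ne0$, and $b(\theta)=q_1^\top F(x)$.
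\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Apply \eqref{eq_tilt} to $\lambda\theta$. In both cases, the exponent on the right is bounded by $K\lambda$ in absolute value. Take $c_0>0$ small. The event $\Xi>c_0\lambda$ has probability at most $Ke^{-c\lambda^2}$. Off this event, $g(\lambda z_k+e_k)\to0$ uniformly for every $k$ with $z_k\ne0$. This proves (b) and the upper bound in (a).

For the lower bound, fix a ball for each $k<T$, chosen so that $q_{k+1}^\top g>H_g(q_{k+1})-\epsilon$ on it when $z_k=0$. The probability that every $e_k$ lies in its ball is bounded below uniformly in $\lambda$, because $g$ is bounded, $Q\succ0$ and $\pi$ has a positive density. Let $\lambda\to\infty$ and then $\epsilon\to0$.
\end{IEEEproof}

An error of $o(\lambda)$ in the exponent is too large for the recovery of $g$. We need the terms $\lambda g(\lambda z_k+e_k)$ themselves to vanish. A function in an RKHS need not decay this fast along a given ray, but it does along most loops.

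\begin{lemma}\label{lem_typ}
Let $U$ be a closed ball in the space of loops on which $z_k\ne0$ for $1\le k<\tau$, and let $\epsilon>0$. As $\lambda\to\infty$, the fraction of the volume of $U$ on which
\begin{equation}\label{eq_typ}
\lambda|g(\lambda z_k+e)|\le\epsilon(1+|e|^2)\qquad\text{for all }e\in\R^n,\ 1\le k<\tau,
\end{equation}
tends to one.
\end{lemma}
\begin{IEEEproof}
Suppose that \eqref{eq_typ} fails at a point $\lambda z_k+e$ of the cube $j+[0,1]^n$. Then $\lambda h_j/\epsilon>1$ and $|e|<(\lambda h_j/\epsilon)^{1/2}<\lambda h_j/\epsilon$. The first bound on $|e|$ gives $|j|\ge c\lambda$ for large $\lambda$. The second gives
\[
|z_k-j/\lambda|\le(1+\sqrt n)\,h_j/\epsilon .
\]
By Lemma~\ref{lem_steer}(b), the fraction of $U$ that $z_k$ maps into any ball of radius $t$ is at most $Kt^p$. The exceptional fraction is therefore at most $K\epsilon^{-p}\sum_{|j|\ge c\lambda}h_j^p$, which tends to zero.
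\end{IEEEproof}

\subsection{Identifiability from the Output Law}\label{ss_id}

\begin{theorem}\label{thm_id}
Let $(A,C,Q,g,\nu)$ and $(A',C',Q',g',\nu')$ satisfy Assumptions~\ref{as_noise}--\ref{as_min}, with state dimensions at most $\bar n$ and $g\not\equiv0$. If their stationary laws of $5\bar n+2$ consecutive outputs agree, then the models are equivalent.
\end{theorem}
\begin{IEEEproof}
Primes denote quantities of the second model.

\emph{Step 1: the linear part.} The output differs by a bounded amount from a stationary Gaussian process with covariances $CA^kG$, $k\ge0$. The limits of $\lambda^{-2}\ln\E e^{\lambda\langle\theta,y\rangle}$ thus determine $CA^kG$ for $0\le k<2\bar n$. Two controllable and observable triples of dimension at most $\bar n$ with the same first $2\bar n$ Markov parameters are similar~\cite{kailath}. Linear changes of coordinates preserve the assumptions. So we may suppose that the models have the same $n,A,C,G$. They then share $q_k$, $r_k$ and the loops.

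\emph{Step 2: the process noise.} For probes with $q_0=0$, put
\[
S(\theta)=\sum_{1\le k<T:\,z_k=0}H_g(q_{k+1}).
\]
By Lemma~\ref{lem_asym}(a), $\sum_kH_\nu(\theta_k)+H_g(q_1)+S(\theta)$ is the same for both models. Hence $S-S'$ is continuous. By Lemma~\ref{lem_steer}(a)--(c), none of the maps $z_k,z_k'$ with $1\le k<T$ vanishes identically on $\{q_0=0\}$. Thus $S=S'=0$ on a dense subset, and $S=S'$ on all of $\{q_0=0\}$.

On this subspace, \eqref{eq_z} gives $z_k'-z_k=(\Sigma'-\Sigma)A^\top q_{k+1}$. Since $G=G'$, we have $Cz_k'=Cz_k$. By Lemma~\ref{lem_steer}(b),(c), for a dense set of passages of the first model, $z_k$ and $z_k'$ are nonzero for all $1\le k<T$ with $k\ne\tau$. For these passages, $S=S'$ reads
\begin{equation}\label{eq_H}
H_g(q)=H_{g'}(q)\,\mathbf 1\{(\Sigma'-\Sigma)A^\top q=0\},\qquad q=q_{\tau+1}.
\end{equation}
The vectors $q$ obtained in this way are dense in $\R^n$. Since $g\not\equiv0$, the function $H_g$ is positive on a nonempty open set, so $(\Sigma'-\Sigma)A^\top=0$. Also $(\Sigma'-\Sigma)C^\top=0$, and $[A^\top,C^\top]$ has rank $n$ by observability. Therefore $\Sigma'=\Sigma$, $Q'=Q$ and $z_k'=z_k$. Now \eqref{eq_H} also gives $H_g=H_{g'}$.

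\emph{Step 3: switching off the nonlinearity.} For a loop $\theta$, the term $k=0$ in \eqref{eq_tilt} changes the initial law by the density
\[
\varrho=e^{\lambda q_1^\top g}\Big/\int e^{\lambda q_1^\top g}\,d\pi .
\]
We first choose $U$ as in Lemma~\ref{lem_typ} so that $\varrho$ and $\varrho'$ are bounded outside a compact set, uniformly in $\lambda>0$ and $\theta\in U$.

If $H_g(q_1)=0$ for all loops, then using $\pm\theta$ shows that $q_1^\top g\equiv q_1^\top g'\equiv0$, and any admissible $U$ will do. Otherwise, since $H_g=H_{g'}$, there are an admissible $U$, a number $\delta>0$ and balls $O,O'$ such that $q_1^\top g\ge\delta$ on $O$ and $q_1^\top g'\ge\delta$ on $O'$ for all $\theta\in U$. Outside a compact set, $q_1^\top g\le\delta$, and hence $\varrho\le1/\pi(O)$. The same holds for $\varrho'$. In both cases, $\E[\varrho(e_0)e^{c\Xi^2}]\le K$ uniformly, and likewise for the second model.

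Lemma~\ref{lem_typ} provides $\lambda_l\to\infty$, $\epsilon_l\to0$ and $\theta^l\in U$ for which \eqref{eq_typ} holds for both $g$ and $g'$. Drop the index $l$, and let $\varphi,\psi$ be bounded and continuous. The quantity
\[
\frac{\E\big[e^{\lambda\langle\theta,y\rangle}\,\varphi\big((y(k)-\lambda Cz_k)_{k=1}^\tau\big)\,\psi\big(y(\tau+1),\dots,y(T)\big)\big]}{\E e^{\lambda\langle\theta,y\rangle}}
\]
is the same for both models. Define the bounded continuous function
\[
\Psi(x)=\E[\psi(y(1),\dots,y(n+1))\mid x(0)=x].
\]
By the Markov property, \eqref{eq_tilt} and $z_\tau=0$, the quantity equals
\[
\frac{\E\big[\varrho(e_0)\,e^{\Pi}\,\varphi\big((Ce_k+\tilde v_k)_{k=1}^\tau\big)\,\Psi(e_\tau)\big]}{\E[\varrho(e_0)\,e^\Pi]},
\qquad \Pi=\sum_{k=1}^{\tau-1}\lambda q_{k+1}^\top g(\lambda z_k+e_k).
\]
By \eqref{eq_e} and \eqref{eq_typ}, $|\Pi|\le K\epsilon(1+\Xi^2)$. Thus $\E[\varrho(e_0)|e^\Pi-1|]\to0$. Also, under the law weighted by $\varrho$, the terms $g(\lambda z_k+e_k)$ with $1\le k<\tau$ tend to zero in probability.

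Pass to a subsequence along which, in both models, the weighted law of $F(e_0)$ and the laws of the $\tilde v_k$ converge weakly. Call the limits $\sigma$ and $\nu_k$. They have all exponential moments. We conclude that
\begin{equation}\label{eq_lim}
\E\big[\varphi\big((C\xi_k+v_k)_{k=1}^\tau\big)\,\Psi(\xi_\tau)\big]\quad\text{is the same for both models,}
\end{equation}
where $\xi_1=u+w_0$ and $\xi_{k+1}=A\xi_k+w_k$, with independent $u\sim\sigma$, $v_k\sim\nu_k$ and $w_k$. The dynamics in \eqref{eq_lim} are linear up to time $\tau$.

\emph{Step 4: prescribing the initial state.} Statement \eqref{eq_lim} is an equality of finite signed measures with all exponential moments. So it holds for $\varphi=e^{\langle\theta,\cdot\rangle}$, where $\theta$ is now any probe supported on $[1,\tau]$. Let $m_k$ be the moment generating function of $\nu_k$, and let $\bar\Psi=\Psi*\mathcal N(0,W_\tau)$. Completing the square as in \eqref{eq_tilt} gives
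\begin{equation}\label{eq_key}
\prod_km_k(\theta_k)\int e^{q_1^\top u}\,\bar\Psi(Pu+z_\tau)\,\sigma(du)
=\prod_km_k'(\theta_k)\int e^{q_1^\top u}\,\bar\Psi'(Pu+z_\tau)\,\sigma'(du).
\end{equation}

Put $R(\eta)=\ln\int e^{\eta^\top u}d\sigma-\ln\int e^{\eta^\top u}d\sigma'$. For $\psi=1$, equation \eqref{eq_key} says that
\[
R(q_1)=\sum_k\ln\frac{m_k'(\theta_k)}{m_k(\theta_k)} .
\]
By observability, every $\eta\in\R^n$ is the vector $q_1$ of a probe supported on $[1,n]$. Since $\tau-1\ge n$, every $P^\top t$ is the vector $q_1$ of a probe supported on $[n+1,2n]$. The supports are disjoint, so
\[
R(\eta+P^\top t)=R(\eta)+R(P^\top t)\qquad\text{for all }\eta,t\in\R^n .
\]
The function $t\mapsto R(P^\top t)$ is thus additive and continuous, and it vanishes on $\ker P^\top$. It equals $x_\star^\top t$ for some $x_\star\in\operatorname{range}P$. Consequently, after $\sigma$ and $\sigma'$ are weighted by $e^{\eta^\top u}$ and normalized, the law of $Pu$ under the first measure is the law of $Pu+x_\star$ under the second.

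Divide \eqref{eq_key} by its version for $\psi=1$. By Lemma~\ref{lem_steer}(d),
\[
\int e^{\eta^\top u}\big[\bar\Psi(Pu+x_\star+a)-\bar\Psi'(Pu+a)\big]\sigma'(du)=0\qquad\text{for all }\eta,a\in\R^n .
\]
By uniqueness of Laplace transforms and continuity, the bracket vanishes for every $a$ and every $u\in\operatorname{supp}\sigma'$. Gaussian convolution is injective on bounded continuous functions, so $\Psi(x+x_\star)=\Psi'(x)$ for all $x$. The vector $x_\star$ does not depend on $\psi$. Hence the first model started at $x+x_\star$ and the second started at $x$ have the same law of $y(1),\dots,y(n+1)$.

\emph{Step 5: the nonlinearity and the sensor noise.} Lemma~\ref{lem_asym}(b) now gives
\begin{equation}\label{eq_last}
q_1^\top\big(Ax_\star+g(x+x_\star)-g'(x)\big)=\sum_k(H_{\nu'}-H_\nu)(\theta_k)
\end{equation}
for probes supported on $[1,n+1]$ with $z_1,\dots,z_n\ne0$. A probe with the single entry $\theta_k\ne0$ has $z_k=W_kC^\top\theta_k\ne0$. So these probes are dense, and \eqref{eq_last} holds for all probes supported on $[1,n+1]$.

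The right side does not depend on $x$, and $q_1$ is arbitrary. Thus $g(x+x_\star)-g'(x)$ is constant, and it is zero because both functions vanish at infinity. Probes with a single entry then show that $CA^kx_\star$ is the same for $k=1,\dots,n+1$. Observability gives $(A-I)Ax_\star=0$, so $Ax_\star=0$. Since $A$ is injective on $\operatorname{range}P=\operatorname{range}A^n$, we get $x_\star=0$ and $g=g'$.

Finally, given $x(0)=x$, the two laws of $y(1)$ are the convolutions of one Gaussian law with $\nu$ and with $\nu'$. Hence $\nu=\nu'$.
\end{IEEEproof}

\begin{remark}
The nonlinearity helps to identify the noise. If $g\equiv0$ and $p<n$, adding to $\Sigma$ a small symmetric $D\ne0$ with $DC^\top=0$ changes $Q$ without changing the output law. This is the classical ambiguity of linear stochastic realization. By Theorem~\ref{thm_id}, every nonzero $g$ removes it.
\end{remark}

\begin{corollary}\label{cor_obs}
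Fix $A,C,\nu$ as in Assumption~\ref{as_noise}. For almost every $Q\succ0$, the output law determines $g$ within the class of Assumption~\ref{as_g} if and only if $(A,C)$ is observable.
\end{corollary}
\begin{IEEEproof}
Let $(A,C)$ be observable, and let $g,g'$ give the same output law. Unless both vanish, Lemma~\ref{lem_gen} and Theorem~\ref{thm_id} apply. The matrix $M$ satisfies $CA^kM=CA^k$ for all $k$, so $M=I$ and $g=g'$. If $(A,C)$ is not observable, every $g$ with values in the unobservable subspace gives the same outputs as $g=0$.
\end{IEEEproof}

\subsection{Performance Analysis}\label{ss_perf}
From now on, $A,B,C,Q,\nu$ are known and satisfy Assumptions~\ref{as_noise} and~\ref{as_min}. Let $\mu_g$ be the stationary law of $(y(0),\dots,y(T))$. With $\gamma$ the standard Gaussian density on $\R^{p(T+1)}$, define
\[
d(\mu,\mu')=\|(\mu-\mu')*\gamma\|_{L^2}.
\]
This is the maximum mean discrepancy of a squared exponential kernel. The next theorem shows that it controls the low frequencies of $g$, as it would in a linear Gaussian deconvolution problem.

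\begin{theorem}\label{thm_stab}
For every $\Gamma\ge1$, there are $\alpha,K>0$ with the following property. Let $g$ and $g'$ both satisfy
\begin{equation}\label{eq_env}
|g(x)|\le\Gamma e^{-|x|^2/\Gamma},\qquad |g(x)-g(\xi)|\le\Gamma|x-\xi|^{1/\Gamma}\qquad\text{for all }x,\xi .
\end{equation}
If $d(\mu_g,\mu_{g'})\le\varepsilon$ with $0<\varepsilon<1$, then
\[
\Big|\int e^{t^\top x}\big(g(x)-g'(x)\big)dx\Big|\le K\varepsilon^\alpha\qquad\text{for all }t\in\mathbb C^n\text{ with }|t|^2\le\alpha\ln(1/\varepsilon).
\]
\end{theorem}
\begin{IEEEproof}
By enlarging $K$, we may assume that $\varepsilon$ is small. Put $\lambda^2=c_1\ln(1/\varepsilon)$, with $c_1$ chosen below.

\emph{Step 1: the probes.} By Lemma~\ref{lem_steer}(b),(c), there is a passage $\theta^\circ$ with $z_k^\circ\ne0$ for all $k\ne0,\tau$. By part (d), there is a probe $\bar\theta$ supported on $[1,T]$, linear in $(t,a,b)\in\R^{3n}$, with $(q_1,z_\tau,q_{\tau+1})=(P^\top t,a,b)$. Set
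\[
\theta=\lambda\theta^\circ+\bar\theta,\qquad\eta=\lambda q^\circ_{\tau+1}+b .
\]
Fix $\delta>0$ so small that $|t|,|a|,|b|\le\delta\lambda$ implies $|z_k(\theta)|\ge c\lambda$ for $k\ne0,\tau$. Call a quantity \emph{negligible} if, in this range, its modulus is at most $\exp(-c\lambda^2+K\lambda(1+|t|))$.

The function $D=(\mu_g-\mu_{g'})*\gamma$ satisfies $|D(y)|\le Ke^{-c|y|^2}$. H\"older's inequality gives
\[
e^{|\theta|^2/2}\,\big|\E e^{\langle\theta,y\rangle}-\E' e^{\langle\theta,y\rangle}\big|
\le\|D\|_{L^2}^{2/3}\Big(\int e^{3\langle\theta,y\rangle/2}|D|^{1/2}dy\Big)^{2/3}
\le K\varepsilon^{2/3}e^{K\lambda^2}.
\]
Choose $c_1$ so small that this is negligible. Since $m(\theta)\ge e^{-K\lambda}$, the quantity $Z=e^{-V(\theta)/2}m(\theta)^{-1}\E e^{\langle\theta,y\rangle}$ differs negligibly from $Z'$.

\emph{Step 2: isolating one value of $g$.} Put $X=PF(e_0)$ and $\omega_0=\exp(\lambda q_1^{\circ\top}g(e_0))$. In \eqref{eq_tilt}, time $0$ contributes the factor $\omega_0e^{t^\top X}$, and time $\tau$ contributes $\exp(\eta^\top g(a+e_\tau))$.

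On the event $\Xi\le c_0\lambda$, with $c_0$ small, all other values $g(z_k+e_k)$ are at most $Ke^{-c\lambda^2}$ by \eqref{eq_env}. Up to an error of the same form, $e_\tau$ then equals $X+\sum_{k<\tau}A^{\tau-1-k}w_k$. The complementary event contributes negligibly, by \eqref{eq_e} and the Cauchy--Schwarz inequality. Using the H\"older continuity of $g$, we find that $Z-I(t)-J(t,a,\eta)$ is negligible, where
\[
I(t)=\E\big[\omega_0e^{t^\top X}\big],\qquad
J(t,a,\eta)=\E\big[\omega_0e^{t^\top X}\ell_\eta(a+X)\big],\qquad
\ell_\eta=(e^{\eta^\top g}-1)*\mathcal N(0,W_\tau).
\]
By \eqref{eq_env}, $|\ell_\eta(x)|\le e^{K\lambda-c|x|^2}$. The Gaussian tails of $X$ then give
\begin{equation}\label{eq_J}
|J(t,a,\eta)|\le\exp\big(K\lambda(1+|t|)-c|a|^2\big)\qquad\text{for all }a\in\R^n .
\end{equation}
Taking $|a|=\delta\lambda$ shows that $I-I'$ is negligible. Hence so is $J-J'$ for $|a|\le\delta\lambda$.

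\emph{Step 3: removing the initial law.} The substitution $a\mapsto a-X$ gives
\[
\int e^{t^\top a}J(t,a,\eta)\,da=I(0)\,e^{t^\top W_\tau t/2}L(t,\eta),\qquad
L(t,\eta)=\int e^{t^\top x}\big(e^{\eta^\top g(x)}-1\big)dx .
\]
By Step 2 and \eqref{eq_J}, the left sides for $g$ and $g'$ differ negligibly. The function $L$ is entire, with
\begin{equation}\label{eq_L}
|L(t,\eta)|\le\exp\big(K(1+|\eta|+|t|^2)\big)\qquad\text{on }\mathbb C^{2n}.
\end{equation}
Moreover, $I(0)\ge e^{-K\lambda}$, and $I(0)-I'(0)$ is negligible. So $\Delta=L-L'$ is negligible for real $t,\eta$ with $|t|\le\delta\lambda$ and $|\eta-\lambda q^\circ_{\tau+1}|\le\delta\lambda$.

\emph{Step 4: continuation to $\eta=0$.} We use the two-constants theorem~\cite{ransford}, one variable at a time, in the following form. Let an entire function be bounded by $M_1$ on the polydisc of radius $2R$, and by $M_0\le M_1$ on a real cube inside the polydisc of radius $R$. Then it is bounded by $M_0^\beta M_1^{1-\beta}$ on the smaller polydisc, where $\beta\in(0,1)$ depends only on $R$ and the cube.

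Apply this to $(\zeta_1,\zeta_2)\mapsto\Delta(\delta_1\lambda\zeta_1,\lambda\zeta_2)$, where $0<\delta_1\le\delta$, with a small fixed cube centered at $(0,q^\circ_{\tau+1})$. The constants $R\ge1$ and $\beta$ do not depend on $\delta_1$ or $\lambda$. By Step 3 and \eqref{eq_L},
\[
|\Delta(t,\eta)|\le\exp(-c\lambda^2+K\delta_1\lambda^2+K\lambda)\qquad\text{for complex }|t|\le\delta_1\lambda,\ |\eta|\le\lambda,
\]
with $c,K$ independent of $\delta_1$. Fix $\delta_1$ with $K\delta_1\le c/2$. Since $\nabla_\eta\Delta(t,0)=\int e^{t^\top x}(g-g')\,dx$, Cauchy's estimate and the choice of $\lambda$ prove the theorem.
\end{IEEEproof}

We now define the estimator. Each node forms the empirical law $\hat\mu_k$ of the windows $(y(j),\dots,y(j+T))$, $0\le j<k$. Given a class $\mathcal F$, it selects measurably
\begin{equation}\label{eq_est}
\hat f_k\in\arg\min_{\phi\in\mathcal F}\ d(\mu_{B\phi},\hat\mu_k).
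\end{equation}

\begin{theorem}\label{thm_rate}
Fix $\Gamma,\rho,s>0$ and let $f\in\mathcal F$. For each of the following classes, $\hat f_k\to f$ almost surely, uniformly on compact sets.
\begin{enumerate}
\item[(a)] Let $p\ge2$, and let $\mathcal F$ consist of all functions whose components have norm at most $\Gamma$ in a squared exponential or Mat\'ern RKHS.
\item[(b)] Let $\mathcal F$ consist of all $\int\kappa(\cdot,\xi)\,\mathfrak m(d\xi)$, where $\kappa$ is squared exponential and $\mathfrak m$ is supported in $\{|\xi|\le\rho\}$ with total variation at most $\Gamma$. Then, for some $\beta>0$,
\[
\sup_{f\in\mathcal F}\E\|\hat f_k-f\|_\infty\le Kk^{-\beta}.
\]
\item[(c)] Let $\mathcal F$ consist of all functions supported in $\{|x|\le\rho\}$ with H\"older norm of order $s$ at most $\Gamma$. Then, for large $k$,
\[
\sup_{f\in\mathcal F}\E\|\hat f_k-f\|_\infty\le K\Big(\frac{\ln\ln k}{\ln k}\Big)^s .
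\]
Conversely, if $p<n$ and $s_1>s$, every estimator based on the same measurements has worst-case expected error at least $c(\ln k)^{-s_1}$ for large $k$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{Consistency.} Each class is uniformly bounded and compact for locally uniform convergence. Each satisfies Assumption~\ref{as_g}, by Lemma~\ref{lem_rkhs} or by compact support. Along a convergent sequence in $\mathcal F$, the stationary laws are tight, and each limit point is stationary for the limit model. Hence $\phi\mapsto\mu_{B\phi}$ is continuous, and the minimum in \eqref{eq_est} is attained. The map is injective, as in the proof of Corollary~\ref{cor_obs}, so its inverse is continuous. Finally,
\[
\varepsilon_k:=d(\mu_{B\hat f_k},\mu_{Bf})\le2d(\hat\mu_k,\mu_{Bf})\to0
\]
almost surely, by the ergodic theorem in the Hilbert space $L^2$.

\emph{Upper bounds.} The function $(\hat\mu_k-\mu_{Bf})*\gamma$ is an average of $k$ bounded, centered elements of $L^2$. By \eqref{eq_mix}, their expected inner products decay geometrically in the time lag. Thus $\E\varepsilon_k^2\le K/k$, uniformly on $\mathcal F$. The classes in (b) and (c) satisfy \eqref{eq_env} with a larger $\Gamma$. Let $u=B(\hat f_k-f)$, with Fourier transform $\tilde u$, and suppose that $\varepsilon_k\le\varepsilon$ with $\varepsilon$ small.

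In case (b), Theorem~\ref{thm_stab} gives $|\tilde u(\omega)|\le K\varepsilon^\alpha$ for $|\omega|^2\le\alpha\ln(1/\varepsilon)$, while $|\tilde u(\omega)|\le Ke^{-c|\omega|^2}$ everywhere. Fourier inversion gives $\|u\|_\infty\le K\varepsilon_k^{2\beta}$ for some $\beta\in(0,1)$. Jensen's inequality proves the claim.

In case (c), let $\Omega=c_2\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ and $l=\lceil e^2\rho\Omega\rceil$. For $|\omega|\le\Omega$, expand $\tilde u$ at zero in the direction of $\omega$ up to degree $l-1$. Theorem~\ref{thm_stab} and Cauchy's estimate on the unit disc bound each coefficient by $K\varepsilon^\alpha$. The support condition bounds the remainder by $K(\rho\Omega)^l/l!\le Ke^{-l}$. For small $c_2$,
\[
|\tilde u(\omega)|\le K\varepsilon^\alpha l\,\Omega^l+Ke^{-l}\le Ke^{-c\Omega}.
\]
A smooth low-pass filter of bandwidth $\Omega$ changes $u$ by at most $K\Omega^{-s}$ in the supremum norm. Therefore $\|u\|_\infty\le K\Omega^{-s}+K\Omega^ne^{-c\Omega}$. Take $\varepsilon=k^{-1/4}$, which $\varepsilon_k$ exceeds with probability at most $Kk^{-1/2}$.

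\emph{Lower bound.} Let $\varsigma=s_1/s>1$. Choose a function $\chi$ supported in $\{|x|\le\rho\}$, with $\chi(0)=1$, whose derivatives of order $l$ are bounded by $K^{l+1}(l!)^\varsigma$. Such Gevrey functions exist, and bounds of this form are preserved by products and by composition with analytic functions~\cite{rodino}. Take a unit vector $n_0\in\ker C$ and a column $b$ of $B$, and set
\[
g_\pm(x)=\pm c_3\,\Omega^{-s}\chi(x)\cos(\Omega n_0^\top x)\,b,\qquad\Omega\ge1 .
\]
For small $c_3$, these correspond to functions $f_\pm\in\mathcal F$ with $\|f_+-f_-\|_\infty\ge2c_3\Omega^{-s}$.

Consider one transition from $x\sim\mathcal N(a,Q)$ to $x^+$, and write $x=x^\perp+tn_0$ with $x^\perp\perp n_0$. Let $\phi_Q$ be the density of $\mathcal N(0,Q)$, and put
\[
\mathcal D(x,x^+,\vartheta)=\phi_Q(x-a)\,\phi_Q\big(x^+-Ax-c_3\Omega^{-s}\chi(x)\,b\cos\vartheta\big).
\]
The joint densities under $g_+$ and $g_-$ are obtained at the phases $\vartheta=\Omega t$ and $\vartheta=\Omega t+\pi$. The difference $\mathcal D(x,x^+,\vartheta)-\mathcal D(x,x^+,\vartheta+\pi)$ has mean zero in $\vartheta$ and vanishes for $|x|>\rho$. Its $l$-th derivative in $t$ is at most $K^{l+1}(l!)^\varsigma e^{-c|x^+|^2}$, uniformly in $a$, $\vartheta$ and $\Omega$.

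Expand this difference in a Fourier series in $\vartheta$, set $\vartheta=\Omega t$, and integrate over $t$. Integrating by parts $l$ times and optimizing over $l$ bounds the term of index $j\ne0$ by $K\exp(-c|j\Omega|^{1/\varsigma}-c|x^+|^2)$. Hence the two laws of $(x^\perp,x^+)$ are within $K\exp(-c\Omega^{1/\varsigma})$ in total variation, uniformly in $a$.

Now start both systems at time $-k$ with law $\mathcal N(0,Q)$, and replace $g_+$ by $g_-$ one time step after another. Given the past, $x(j)$ has a law $\mathcal N(a,Q)$, and it affects the measurements only through $(x^\perp(j),x(j+1))$. Together with \eqref{eq_mix}, this shows that the stationary laws of $y(0),\dots,y(k+T)$ differ in total variation by at most
\[
Kk\exp(-c\Omega^{1/\varsigma})+Ke^{-ck}.
\]
For $\Omega=(K_1\ln k)^\varsigma$ with $K_1$ large, this tends to zero. Le Cam's two-point inequality gives the lower bound $c\,\Omega^{-s}$, which is of order $(\ln k)^{-s_1}$.
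\end{IEEEproof}

The learned model also recovers the state estimate that knowledge of $f$ would provide.

\begin{corollary}
Fix $L\ge0$ and a class from Theorem~\ref{thm_rate}. Let $\hat x(k)$ and $x^*(k)$ be the conditional means of $x(k)$ given $y(k-L),\dots,y(k)$, computed in the stationary models with $\hat f_{k-T}$ and with $f$. Then $\hat x(k)-x^*(k)\to0$ in probability.
\end{corollary}
\begin{IEEEproof}
The stationary density is $\int\phi_Q(\cdot-F(x))\,\pi(dx)$. Hence, as $\hat f_k\to f$, the density of $L+1$ consecutive states converges locally uniformly under a common Gaussian bound. The conditional mean is a ratio of two integrals of this density, taken over the sets $\{Cx(j)=y(j)-v(j)\}$ and over the sensor noise. Its denominator is continuous and positive, so the ratio converges locally uniformly in the measurements. The law of the measurement window does not depend on $k$.
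\end{IEEEproof}

\section{Examples}\label{sec_ex}

\subsection{A Sensor That Cannot Collect Data}
Let
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}-1&1\end{bmatrix}.
\]
The pair $(A,C)$ is observable. Since $CA^2=0$ and both $CB$ and $CAB$ are nonzero, the collectability condition of~\cite{coin} fails.

Without process noise, no method can succeed. Let $x(k)$ be a trajectory for $f$, which is bounded, and let $\mathbf 1=(1,1)^\top$. Then $x(k)+\mathbf 1$ has the same outputs. It is a trajectory for $f(x-\mathbf 1)+\chi(x)$, where $\chi\ge0$ is a smooth cutoff equal to one on the shifted trajectory.

With $Q=\epsilon I$, however, $G=\epsilon(-2,1)^\top$ and $AG=\epsilon(1,0)^\top$. Assumption~\ref{as_min} holds for every $\epsilon>0$, and $f$ is identifiable.

\subsection{Two Sensors and $n$ Unknown Functions}
Let $A$ be diagonal with distinct entries in $(-1,1)$, let $Q\succ0$ be diagonal, and let $B=I$. Split the coordinates into two nonempty groups, and let each of two sensors measure the sum over one group. Neither pair $(A,C_i)$ is observable. But no column of $C$ and no row of $G$ vanishes, so Assumption~\ref{as_min} holds. Together, the sensors identify $n$ arbitrary functions of $n$ variables from the RKHSs of Lemma~\ref{lem_rkhs}.

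\subsection{An Exceptional Noise Covariance}
The controllability condition cannot be omitted. Take $A$ from the first example, $C=[1\ \ 0]$, $Q=I$ and $v=0$. Then $(A,C)$ is observable, but $G=(2,0)^\top$ and $AG=0$.

For $0\le a\le1/4$, let $Z_a:[0,1]\to[0,1]$ be the identity outside $[\frac12-a,\frac12+a]$, and let it traverse that interval upward, downward and upward with slopes $\pm3$. It preserves Lebesgue measure. With $\Phi_0$ the standard normal distribution function, put
\[
g(x)=\big(\Phi_0^{-1}(Z_{a(x_1)}(\Phi_0(x_2)))-x_2,\ 0\big)^\top,\qquad a(x_1)=\tfrac14\max(0,1-|x_1|).
\]
This function is continuous, nonzero and compactly supported. The state $x_2(k)$ is standard normal and independent of the outputs up to time $k$. So $y(k+1)$ is $\mathcal N(0,2)$ and independent of these outputs, exactly as for $g=0$.

\section{Conclusion and Discussion}\label{sec_con}
Under Gaussian process noise, learning from partial measurements does not require the reconstruction of training pairs. For almost every noise covariance, joint observability is the exact condition on the sensors, however many state equations are unknown. For a nonzero nonlinearity, the output law determines the whole model up to linear coordinates. Hidden states are paid for in the learning rate, which is logarithmic for finite smoothness and polynomial for squared exponential expansions.

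The results have the following limits. First, they require a stable linear part, full-rank Gaussian process noise and a nonlinearity that vanishes at infinity. They do not characterize collectability for deterministic systems. Second, for a single scalar sensor, Assumption~\ref{as_g} covers a dense subspace of the RKHS, and identifiability on the whole RKHS remains open. Third, the rates assume that the linear part and the noise laws are known. The proofs use rare excursions of the state, so the constants may be large and the exponent $\beta$ small. Finally, \eqref{eq_est} is a nonconvex problem, and it requires the exchange of raw measurements unless one sensor satisfies the assumptions alone. We do not know whether an efficient algorithm that exchanges only predictions can attain the same guarantees.

\end{document}
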